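# Cloud point, phase count and droplet composition of complex fluids with block-structured Gaussian interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-$N$ equilibrium phase diagram of a Flory–Huggins mixture of $N$ species of comparable abundance, grouped into finitely many families. Mean interactions are fixed and depend on the families. Distinct species also interact through independent Gaussian noise, whose largest standard deviation is $b\sqrt{\log N}$. We prove that there are two sharp thresholds, $b=2$ and $b=b_*>2$, both far below the spinodal of random demixing. For $b<2$ the mixture behaves as a fluid of families. For $2<b<b_*$ it also contains phases concentrated on few species, which fill a vanishing volume. For $b>b_*$ it has of order $N$ phases. For smoothly distributed random abundances and $b\ne b_*$, the number of phases is $N^{\alpha(b)+o(1)}$, where the exponent solves a variational problem and rises continuously from $0$ to $1$. For uniform noise, $b_*\approx2.567$, and beyond this threshold almost all solute lies in phases with one and the same ranked composition, approximately $(0.369,0.369,0.164,0.062,\dots)$. This sequence is infinite, and its successive ratios tend to $(\sqrt3-1)/2$.

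*Keywords*: phase coexistence, random interactions, block structure, extreme values, Gibbs phase rule

## 1. Introduction

Cells organise their contents in part by liquid–liquid phase separation [1]. The cytoplasm contains thousands of species, so the Gibbs phase rule permits thousands of coexisting phases. A theory of such a fluid should say when it demixes, into how many phases, and what these phases contain.

Sear and Cuesta [2] replaced the unknown interactions by a random matrix and computed the spinodal, where the homogeneous state becomes linearly unstable. Carugno, Neri and Vivo [3] grouped the species into families and found three instabilities: family condensation, family demixing and random demixing. Later work treated unequal abundances [4] and dynamics [5]. A spinodal calculation leaves two things undetermined: (i) whether a linearly stable homogeneous state is the equilibrium state; (ii) which phases coexist when it is not.

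The closest work on these questions is by Jacobs and Frenkel [6]. They used simulations and a heuristic extreme-value argument to predict that phases enriched in a few species appear once the noise is of order $\sqrt{\log N}$, long before the spinodal scale $\sqrt N$. Phase counts have been studied numerically [7, 8, 9]. In particular, Qiang, Luo and Zwicker [9] proposed, by analogy and from a data collapse, that the count is governed by the noise amplitude times $\sqrt N/\log N$. On the mathematical side, minimisers of random quadratic forms on a simplex are known to be sparse [10, 11]. Those results concern a single best composition, without entropy or conservation of the species. To our knowledge, the coexistence problem has not been solved, even for one family.

In this work we solve it to leading order for large $N$, for Gaussian noise between distinct species and comparable abundances. We confirm the scale predicted in [6] and show that it contains two different transitions. We obtain both thresholds, the exponent of the phase count for generic abundances, the free energy and, for uniform noise above the second threshold, the composition of the phases. The scaling variable of [9] does not govern this limit: it can diverge while the equilibrium remains homogeneous.

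Section 2 recalls the thermodynamics of coexistence, and section 3 defines the ensemble. Section 4 states the results, section 5 illustrates them for two families, and section 6 discusses the assumptions. The proofs are in the appendices.

## 2. Coexistence in fluids with a large number of components

A homogeneous phase is a vector of densities $\rho\in[0,\infty)^N$ with $|\rho|=\sum_i\rho_i\le1$. We call this set $\Delta$ and write $\rho_0=1-|\rho|$ for the solvent. In thermal units, the free energy density is

$$f(\rho)=\sum_{i=0}^N\rho_i\log\rho_i+\frac12\sum_{i,j=1}^N B_{ij}\rho_i\rho_j .\tag{1}$$

This is the second-virial free energy of [2, 3] with the solvent entropy of [4, 6] added. Some bound on the density is needed, because the truncated virial expansion is in general unbounded below.

A *state* with parent composition $\bar\rho$ consists of phases $\rho^1,\dots,\rho^K\in\Delta$ and volumes $\phi_a>0$ such that

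$$\sum_a\phi_a=1,\qquad \sum_a\phi_a\rho^a=\bar\rho .\tag{2}$$

The minimum of $\sum_a\phi_af(\rho^a)$ over states is the convex envelope $f_{\rm eq}(\bar\rho)$. An *equilibrium* is a minimising state whose phases are affinely independent, which excludes redundant phases. Equilibria exist by Carathéodory's theorem, and they obey the phase rule $K\le N+1$.

We call a phase *mixed* if $\|\rho\|_\infty\le N^{-3/4}$, and a *droplet* otherwise. Droplets are bulk phases, and interfaces play no role. Their total volume is denoted by $V$.

Throughout, parents have the form

$$\bar\rho_i=y_i/N,\qquad y_i\in[y_-,y_+],$$

with fixed $0<y_-<y_+<1$. This includes equimolar parents. A *generic parent* has $y_i$ drawn independently of each other and of $\mathbf B$ from a fixed density $p\in C^1(\mathbb R)$, supported in $[y_-,y_+]$, under which $p'/p$ has all moments finite. The density may be arbitrarily narrow.

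## 3. Partially structured and random interactions

Following [3], species $i$ belongs to a family $s(i)\in\{1,\dots,F\}$. The number $F$ is fixed, and each family contains a positive limiting fraction of the species. Put $L=\log N$ and

$$\mathbf B=\mathbf D+\mathbf W,\qquad D_{ij}=\mu_{s(i)s(j)},\qquad W_{ij}=b\sqrt L\,\sigma_{s(i)s(j)}Z_{ij}.\tag{3}$$

The symmetric $F\times F$ matrices $\mu$ and $\sigma$ are fixed, with $\sigma_{st}\ge0$ and $\max\sigma_{st}=1$. The matrix $\mathbf Z$ is symmetric, with independent standard Gaussian entries above the diagonal and $Z_{ii}=0$. Diagonal noise is discussed in section 6. The family densities of a phase are $n_s(\rho)=\sum_{s(i)=s}\rho_i$, and $\bar n=n(\bar\rho)$.

The equilibrium is controlled by small groups of species that attract each other unusually strongly. A *cluster* is a finite set of sites with family labels $s(i)$, weights $x_i\ge0$ and bond strengths $g_{ij}=g_{ji}\ge0$. It is *normalised* if $|x|=1$. Its binding energy is

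$$q(x,g)=\sum_{i<j}\sigma_{s(i)s(j)}\,g_{ij}x_ix_j .$$

For $\alpha\in[0,1]$, the cluster is *$\alpha$-admissible* if

$$\frac12\sum_{i<j;\ i,j\in S}g_{ij}^2\le|S|-\alpha\qquad\text{for every nonempty set }S\text{ of sites}.\tag{4}$$

The event $-Z_{ij}\ge g_{ij}\sqrt L$ has probability $N^{-g_{ij}^2/2+o(1)}$. Thus (4) says that every part of the cluster is expected to occur at least $N^{\alpha-o(1)}$ times. Constraints of this kind are familiar from random graphs [12] and generalised random energy models [13, 14]. Define

$$E(\alpha)=\sup\{q(x,g):\ (x,g)\text{ normalised and }\alpha\text{-admissible}\}.\tag{5}$$

**Proposition 1.** *The function $E$ is positive, continuous and strictly decreasing on $[0,1]$, and $E(0)=1/2$.*

Per unit volume, a phase built on a cluster gains energy $bLq$ and loses entropy about $L$. This motivates the definitions

$$b_*=\frac1{E(1)}>2,\qquad
\alpha(b)=\begin{cases}0,&b\le2,\\ E^{-1}(1/b),&2\le b\le b_*,\\ 1,&b\ge b_*.\end{cases}\tag{6}$$

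## 4. Phase diagram of large mixtures with a block structure

We write w.h.p. for "with probability tending to one as $N\to\infty$". Constants $c,C>0$ and error terms $o(1)$ are deterministic, and uniform over parents and equilibria.

**Theorem 1 (phase diagram).** *Fix $b>0$ in the model (1)–(3). W.h.p., the following hold for every parent and every equilibrium.*

1. *If $b<b_*$, mixed phases have $\|\rho\|_\infty\le N^{-1+o(1)}$ and droplets have $\|\rho\|_\infty\ge c$.*
2. *If $b<2$, there are no droplets. If in addition $\mu$ is positive semidefinite, then $K=1$.*
3. *If $2<b<b_*$, then $V=N^{\alpha(b)-1+o(1)}$ and there are at least $N^{\alpha(b)-o(1)}$ droplets.*
4. *If $b>b_*$, then $cN\le K\le N+1$.*

*Moreover, for a generic parent and $b\ne b_*$, w.h.p. every equilibrium has*

$$K=N^{\alpha(b)+o(1)}.\tag{7}$$

Equation (7) counts all phases, however small their volume. The cloud point for droplets, $b=2$, depends on neither the family structure nor the parent.

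The entropic part of the Hessian at the parent is at least $N$, whereas $\|\mathbf W\|=O(b\sqrt{NL})$. Random demixing in the sense of [2, 3] therefore requires $b$ of order $\sqrt{N/L}$. Linear stability analysis detects neither transition in Theorem 1.

### 4.1. The deterministic part: family condensation and family demixing

Without noise, the mixture reduces to a fluid of $F$ components with free energy

$$f_{\rm det}(n)=\sum_{s=0}^F n_s\log n_s+\frac12\sum_{s,t=1}^F\mu_{st}n_sn_t,\qquad n_0=1-|n|.$$

The sorting of species within their families is measured by the relative entropy

$$\mathcal D(\rho)=\sum_{i=1}^N\rho_i\log\frac{\rho_i/n_{s(i)}(\rho)}{\bar\rho_i/\bar n_{s(i)}}\ \ge0 .$$

**Theorem 2 (persistence of the family fluid).** *Fix $b<b_*$. W.h.p., for every parent and every equilibrium,*

$$\sum_a\phi_af_{\rm det}(n(\rho^a))=(\operatorname{conv}f_{\rm det})(\bar n)+o(1),\qquad \sum_a\phi_a\mathcal D(\rho^a)=o(1).$$

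Thus the family-level description behind the instabilities of [3] is valid for the macroscopic equilibrium all the way up to $b_*$.

### 4.2. Uniform noise amplitude

For a nonnegative summable sequence $x$, let $r_k=(x_1^2+\dots+x_k^2)^{1/2}$ and

$$P_\alpha(x)=\sqrt{2-\alpha}\;x_1x_2+\sum_{k\ge3}x_kr_{k-1}.\tag{8}$$

Write $\rho^\downarrow$ for the decreasing rearrangement of $(\rho_1,\dots,\rho_N)$, padded with zeros.

**Theorem 3 (composition of the phases).** *Suppose that $\sigma_{st}=1$ for all $s,t$.*

1. *We have $E(\alpha)=\sqrt2\max P_\alpha$, the maximum being over nonincreasing probability sequences. For $\alpha=1$ the maximiser $x^*$ is unique. All its entries are positive, and*

$$x_1^*=x_2^*,\qquad \lim_{k\to\infty}\frac{x^*_{k+1}}{x^*_k}=\frac{\sqrt3-1}2,\qquad b_*=\frac{\sqrt2}{\|x^*\|_2}.$$

2. *Let $b=b_N$ be any sequence with $\liminf b_N>b_*$. W.h.p., for every parent and every equilibrium, all phases outside a set of total volume $o(1)$ satisfy*

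$$|\rho|=o(1)\qquad\text{or}\qquad\|\rho^\downarrow-x^*\|_1=o(1).$$

Solving the recursion (B.4) numerically gives

$$b_*\approx2.567,\qquad x^*\approx(0.369,\ 0.369,\ 0.164,\ 0.062,\ 0.023,\ 0.008,\dots).$$

These decimal values are not used in the proofs.

The optimal cluster is built in order. Two species bind each other, a third is chosen for its attraction to that pair, a fourth for its attraction to those three, and so on. No finite cluster is optimal.

Part 2 allows $b_N\to\infty$, so it also covers the spinodal scale. The unstable mode of random demixing is spread over all species [3], but the equilibrium phases holding almost all the solute have $\sum_i\rho_i^2\to2/b_*^2\approx0.30$.

### 4.3. General case

With family-dependent noise, several kinds of cluster may compete for the available material. Define

$$\Psi_b(n)=\sup\Big\{\sum_a\phi_a\,[\,b\,q(x^a,g^a)-1\,]:\ \phi_a\ge0,\ \sum_a\phi_a\,n(x^a)\le n\Big\}.\tag{9}$$

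The supremum is over finite lists of normalised $1$-admissible clusters, and the inequality is componentwise.

**Theorem 4 (free energy).** *Fix $b>0$. W.h.p., for every parent,*

$$f(\bar\rho)-f_{\rm eq}(\bar\rho)=\big[\Psi_b(\bar n)+o(1)\big]\log N .$$

*The coefficient $\Psi_b(\bar n)$ is positive exactly when $b>b_*$.*

## 5. Coexistence for two families ($F=2$)

Suppose that the largest noise amplitude is within a family, say $\sigma_{11}=1$. Since $q$ increases with $\sigma$, clusters can be taken inside family 1. Hence $E$, $b_*$ and $\alpha(b)$ are those of uniform noise.

If also $\sigma_{12}=0$, every normalised $1$-admissible cluster has $q\le b_*^{-1}\sum_s\sigma_{ss}n_s(x)$. Clusters inside one family approach equality, so

$$\Psi_b(\bar n)=\sum_{s=1}^2\bar n_s\Big(\frac{b\,\sigma_{ss}}{b_*}-1\Big)_+ .$$

The free energy then has a kink at $b=b_*/\sigma_{ss}$ for each noisy family.

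For an example with family demixing, take $\mu_{11}=\mu_{22}=0$ and fixed $\bar n_1=\bar n_2=|\bar\rho|/2$. The second derivative of $f_{\rm det}$ along $(1,-1)$ is $4/|\bar\rho|-2\mu_{12}$. If $\mu_{12}|\bar\rho|>2$, Theorem 2 forces at least two mixed phases for every $b<b_*$. For $2<b<b_*$ the mixed phases fill almost all the volume, and they coexist with at least $N^{\alpha(b)-o(1)}$ droplets.

## 6. Conclusions

Gaussian noise changes the equilibrium of a complex fluid in two steps. At $b=2$, the rarest and most strongly bound clusters form phases of their own. At $b=b_*$, favourable clusters become common enough to absorb a finite fraction of the solute. In between, the number of phases for a generic parent is a fractional power of $N$.

We briefly discuss the assumptions. The model is mean-field, the constants rely on Gaussian tails, and we give no rate of convergence. Unlike [3], we took $Z_{ii}=0$. Standard Gaussian diagonal entries change the free energy of any state by at most $b\sqrt L\sum_i|Z_{ii}|\bar\rho_i=O(b\sqrt L)$. Theorems 3 and 4 therefore remain valid with diagonal noise, because their proofs tolerate errors $o(bL)$. We make no such claim for Theorem 1.

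Two questions remain open: the phase count exactly at $b_*$, and the limit of $K/N$ above it. Simulations at moderate $N$ and strong noise suggest a value near $1/2$ [8, 9], which our results neither confirm nor exclude.

## Appendix A. Energy and entropy of a single phase

For $\rho\in\Delta$, write $\rho(S)=\sum_{i\in S}\rho_i$ and define

$$\gamma_i=\frac{\log_+(N\rho_i)}L\in[0,1],\qquad I(\rho)=\sum_i\gamma_i\rho_i,\qquad Q(\rho)=-\frac1{\sqrt L}\sum_{i<j}\sigma_{s(i)s(j)}Z_{ij}\rho_i\rho_j .$$

The negative terms of $\sum_i\rho_i\log(N\rho_i)$ sum to at least $-1/e$. Hence, uniformly in $\rho$ and $b$,

$$f(\rho)=L\,[\,I(\rho)-|\rho|-bQ(\rho)\,]+O(1).\tag{A.1}$$

### A.1. Elementary bounds

**Lemma A1.** *W.h.p., $\max|Z_{ij}|\le3\sqrt L$, $\|\mathbf W\|\le Cb\sqrt{NL}$, and for all $\rho\in\Delta$,*

$$|Q(\rho)|\le3\|\rho\|_\infty^{1/2},\qquad \|\mathbf W\rho\|_\infty\le CbL\sqrt{I(\rho)+1/L}.\tag{A.2}$$

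*Proof.* The first assertion is a union bound. The second is the standard $O(\sqrt N)$ norm bound for symmetric matrices with independent, centred, uniformly subgaussian entries [15, section 4.4].

For sets $S,T$ of size at most $m$, the sum $\sum_{i\in S,j\in T}\sigma_{s(i)s(j)}Z_{ij}$ has variance at most $2m^2$. Its modulus exceeds $4m\sqrt{mL}$ with probability at most $2N^{-4m}$. There are at most $(N+1)^{2m}$ such pairs of sets, so w.h.p. this happens for no $m\ge1$. For $\rho\ne0$, take $m=\lfloor1/\|\rho\|_\infty\rfloor$. Then $m\rho$ is a convex combination of indicators of sets of size at most $m$. Therefore $|Q(\rho)|\le2/\sqrt m\le3\|\rho\|_\infty^{1/2}$.

The variable $e^{Z_{ij}^2/10}$ has mean less than $2$ and a finite fourth moment. By the fourth-moment inequality and a union bound, w.h.p. $N^{-1}\sum_je^{Z_{ij}^2/10}\le2$ for every $i$. Apply $uv\le u\log_+u+e^v$ with $u=N\rho_j$ and $v=Z_{ij}^2/10$. This gives $\sum_j\rho_jZ_{ij}^2\le10(LI+2)$, and Cauchy–Schwarz yields the last assertion. ∎

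On this event, deleting mass $\delta$ from $\rho$ changes $Q$ by at most $3\delta$.

### A.2. Every phase is dominated by a cluster

**Lemma A2.** *Fix $\alpha\in[0,1]$. W.h.p. there is a set $\mathcal R$ of at most $N^\alpha/L$ species with the following property. For every $\rho\in\Delta$ there are $\alpha$-admissible bond strengths $g$ on $\{1,\dots,N\}$ such that*

$$Q(\rho)\le q(x,g)+3\rho(\mathcal R)+o(1),\qquad x_i=\rho_i\sqrt{\gamma_i}.\tag{A.3}$$

Cauchy–Schwarz gives $|x|^2\le|\rho|\,I(\rho)\le I(\rho)$. Thus (A.3) implies the energy–entropy inequality

$$Q(\rho)\le E(\alpha)\,I(\rho)+3\rho(\mathcal R)+o(1).\tag{A.4}$$

*Proof.* It suffices to prove (A.3) with error $C\sqrt\eta$ for each fixed $\eta\in(0,1)$, with $C$ independent of $\eta$, and then let $\eta\to0$ slowly. Choose $M$ with $\sum_{m=1}^M\eta^3/(m+1)>1$, and put $G_{ij}=|Z_{ij}|/\sqrt L$. For a bounded collection of distinct pairs and fixed $\tau>0$, the chi-square tail gives $\mathbb P(\frac12\sum G_{ij}^2\ge\tau)\le N^{-\tau+o(1)}$.

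*Rare species.* Let $\mathcal R$ be the union of all sets $S$ with $2\le|S|\le M$ and

$$\tfrac12\sum_{i<j;\ i,j\in S}G_{ij}^2>(1+\eta)(|S|-\alpha).$$

Its expected size is at most $N^{\alpha-\eta+o(1)}$, so w.h.p. $|\mathcal R|\le N^\alpha/L$.

*Fields exerted by small sets.* For $|H|\le M$ and $j\notin H$, put $t_j=\frac12\sum_{i\in H}G_{ij}^2$. W.h.p., for all such $H$ and all $\tau\in\{\eta,2\eta,\dots\}\cap(0,5]$,

$$\#\{j\notin H:t_j\ge\tau\}\le\max\{N^{1-\tau+2\eta},\ (|H|+1)/\eta\}.\tag{A.5}$$

Indeed, the $t_j$ are independent for fixed $H$. If an integer $k$ exceeds the right side, the probability of at least $k$ successes is at most

$$(eN^{1-\tau+o(1)}/k)^k\le N^{-\eta k}\le N^{-|H|-1}.$$

A union bound proves (A.5).

*Decomposing a phase.* Delete $\mathcal R$ from $\rho$. This changes $Q$ by at most $3\rho(\mathcal R)$ and only decreases $x$, so we may assume $\rho(\mathcal R)=0$. By the choice of $M$, some $m\le M$ has $(m+1)\rho^\downarrow_{m+1}\le\eta^3$. Let $H$ consist of those of the $m$ most abundant species that have positive density. Then $H\cap\mathcal R=\emptyset$.

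Call $j\notin H$ *exceptional* if $t_j>\gamma_j+4\eta$. Assign to it the grid value $\tau\in[\gamma_j+3\eta,\gamma_j+4\eta)$. Then

$$t_j\ge\tau,\qquad \rho_j\le\min\{N^{\tau-3\eta-1},\ \eta^3/(m+1)\}.$$

By (A.5), each grid value accounts for mass at most $\max\{N^{-\eta},\eta^2\}$. Deleting all exceptional species therefore changes $Q$ by at most $15\eta$ for large $N$. By (A.2), the remaining pairs outside $H$ contribute at most $3\eta^{3/2}$.

*Constructing the cluster.* Define

$$g_{ij}=\frac{G_{ij}}{\sqrt{1+\eta}}\quad(i,j\in H),\qquad g_{ij}=\frac{G_{ij}}{\sqrt{\gamma_j+4\eta}}\quad(i\in H,\ j\notin H\text{ not exceptional}),$$

and set all other bonds to zero. If $S$ meets $H$, the pairs inside $S\cap H$ contribute at most $|S\cap H|-\alpha$ to (4), and each other site contributes at most $1$. If $S$ misses $H$, the sum is zero. Thus $g$ is $\alpha$-admissible.

The remaining pairs that meet $H$ contribute at most $q(x',g)$ to $Q$, where $x'_i=(1+\eta)\rho_i$ on $H$ and $x'_j=\rho_j\sqrt{\gamma_j+4\eta}$ elsewhere. Since $\rho_i-x_i\le\rho_i\log(1/\rho_i)/L\le1/L$, we have $\|x'-x\|_1\le\eta+2\sqrt\eta+M/L$. Admissible bonds are at most $2$, so $q(x',g)\le q(x,g)+C\sqrt\eta$ for large $N$. ∎

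### A.3. Every admissible cluster occurs

A *copy* of a normalised cluster is a phase obtained by placing its weights on distinct species of the prescribed families.

**Lemma A3.** *Fix a normalised $\alpha$-admissible cluster and $\epsilon,\delta\in(0,1)$. W.h.p., every set $U$ that omits at most $N^\alpha$ species and contains at least $\epsilon N$ species of each family supports a copy with $Q\ge(1-\delta)q(x,g)$.*

*Proof.* We use Janson's inequality [12, Theorem 2.14]. Let $X$ count events that each require a given set of independent bonds to be open. Then $\mathbb P(X=0)\le\exp[-(\mathbb EX)^2/(2\Theta)]$, where $\Theta$ sums the joint probabilities of ordered pairs of events sharing a bond, equal pairs included.

We may assume that the cluster has $\ell\ge2$ sites. For each site $k$, choose a pool of $\lfloor\epsilon N/\ell\rfloor$ species of the right family in $U$, the pools being disjoint. A bond between pools $k$ and $l$ is open if $-Z_{ij}\ge(1-\delta)g_{kl}\sqrt L$. Let $X$ count the choices of one species per pool with all bonds open. Grouping pairs of choices by the set $S$ of sites where they agree, and using (4), we get

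$$\frac{\Theta}{(\mathbb EX)^2}\le\sum_{|S|\ge2}N^{-|S|+(1-\delta)^2(|S|-\alpha)+o(1)}\le N^{-\alpha-\delta+o(1)}.$$

Each $U$ therefore fails with probability at most $\exp(-N^{\alpha+\delta-o(1)})$. There are at most $(N+1)^{N^\alpha}$ sets $U$. ∎

## Appendix B. The variational problem

Write $E_{\rm u}$ for the function (5) with uniform noise, so that $E\le E_{\rm u}$ in general. Sections B.1–B.3 prove Theorem 3(1), and section B.4 proves Proposition 1.

### B.1. Reduction to sequences

Order the sites of an $\alpha$-admissible cluster by decreasing weight, and put $t_k=\frac12\sum_{j<k}g_{jk}^2$. Cauchy–Schwarz and (4) give

$$q(x,g)\le\sqrt2\sum_{k\ge2}\sqrt{t_k}\,x_kr_{k-1},\qquad \sum_{l=2}^kt_l\le k-\alpha .\tag{B.1}$$

Using $\sqrt t\le(1+t)/2$ and summation by parts, with $t_1=0$, we obtain

$$\sum_{k>m}\sqrt{t_k}\,x_k\le\sum_{k>m}x_k+mx_{m+1}\qquad(m\ge0).\tag{B.2}$$

In particular, $q(x,g)\le\sqrt2\,|x|\,\|x\|_2$.

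Conversely, set $\tau_2=2-\alpha$ and $\tau_k=1$ for $k\ge3$. For any finite nonnegative sequence $x$, sorted or not, take $g_{jk}=\sqrt{2\tau_k}\,x_j/r_{k-1}$ for $j<k$, with $0/0=0$. In (4), the first site of $S$ contributes nothing and each later site $k$ contributes at most $\tau_k$. Hence $g$ is $\alpha$-admissible, and with uniform noise its energy is $\sqrt2P_\alpha(x)$. By truncation,

$$\sqrt2\,P_\alpha(x)\le E_{\rm u}(\alpha)\,|x|^2\qquad\text{for every summable }x\ge0.\tag{B.3}$$

Now consider all pairs of infinite nonnegative sequences $(x,t)$, with $x$ nonincreasing, $|x|\le1$, and $t$ obeying the constraints in (B.1). They form a compact set in the product topology. Put $r=\|x\|_2$, which is continuous there because $x_k\le1/k$, and define

$$\Phi(x,t)=\sum_{k\ge2}\sqrt{t_k}\,x_kr_{k-1}+(1-|x|)\,r .$$

The last term accounts for weight that escapes to infinity. By (B.2), $\Phi$ is bounded above by each of the continuous functions

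$$\sum_{k=2}^m\sqrt{t_k}\,x_kr_{k-1}+\Big(1-\sum_{k\le m}x_k\Big)r+mx_{m+1}.$$

These converge pointwise to $\Phi$, since $mx_{m+1}\to0$. Thus $\Phi$ is upper semicontinuous and attains its maximum. By (B.1), $E_{\rm u}(\alpha)\le\sqrt2\max\Phi$.

### B.2. Structure of the maximisers

**Lemma B1.** *Every maximiser of $\Phi$ has $|x|=1$ and $\Phi(x,t)=P_\alpha(x)$.*

Together with (B.3), this proves $E_{\rm u}(\alpha)=\sqrt2\max\Phi=\sqrt2\max P_\alpha$.

*Proof.* Let $\ell\le\infty$ be the number of positive entries of $x$. We may set $t_k=0$ for $k>\ell$. We first show that $t_k=\tau_k$ for $2\le k\le\ell$.

Put $a_k=x_k^2r_{k-1}^2$. Each of these $t_k$ is positive: otherwise, replacing $t$ by $(1-\epsilon)t+\epsilon\tau$ gains order $\sqrt\epsilon$ and loses $O(\epsilon)$. Call $k$ *tight* if its constraint in (B.1) is an equality. We can always transfer a little of $t_k$ to $t_{k+1}$, and we can transfer in the other direction if $k$ is not tight. Therefore

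$$a_k/t_k\ge a_{k+1}/t_{k+1}\quad(2\le k<\ell),\qquad\text{with equality unless }k\text{ is tight}.$$

For each such index $k\le\ell$ there is a tight index between $k$ and $\ell$. Otherwise $t_l$ would be proportional to $a_l$ for $l\ge k$, hence summable. All constraints from $k$ onwards would then be uniformly slack, and $t_k$ could be increased.

The tight indices thus cut $\{2,\dots,\ell\}$ into finite blocks $\{p+1,\dots,k\}$, with $p=1$ for the first. Within a block $t_l\propto a_l$, so the block contributes $(\sum t_l\sum a_l)^{1/2}$ to $\Phi$. If $k<\ell$ is tight, then $t_k\ge1\ge t_{k+1}$, so $a_k\ge a_{k+1}$ and hence $x_k>x_{k+1}$. The last inequality also holds for $k=\ell$.

Suppose that some block has $k\ge p+2$. Take $i=p+1$, except that we take $i=1$ when $p=1$ and $x_1=x_2$. Move a small weight from $x_k$ to $x_i$. The sequence stays sorted. Earlier blocks are unchanged, and later blocks and $r$ do not decrease. As a function of $\pi=x_ix_k$,

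$$\sum_{l\le k}a_l=\sum_{j<l\le k}x_j^2x_l^2=\text{const}+(A-\pi)^2,\qquad A=\sum_{j\le k;\ j\ne i,k}x_j^2 .$$

The sum $A$ contains a term at least $x_i^2$, so $A\ge\pi$. The move strictly decreases $\pi$, and so strictly increases the sum of the $a_l$ over the block. Redistribute $t$ within the block in proportion to the new $a_l$. This is feasible because the interior constraints are slack, and it increases $\Phi$, a contradiction. All blocks are therefore singletons, and $t_k=\tau_k$.

It follows that $\max\Phi=P_\alpha(x)+dr$, where $d=1-|x|$. If $d>0$, apply (B.3) to $(x_1,\dots,x_m,d/2,d/2)$ and let $m\to\infty$. This gives

$$\max\Phi\ge P_\alpha(x)+\tfrac d2r+\tfrac d2\sqrt{r^2+d^2/4}>\max\Phi,$$

which is impossible. ∎

### B.3. The maximiser for $\alpha=1$

Let $x$ be a sorted maximiser of $P_1(x)=\sum_{k\ge2}x_kr_{k-1}$. By (B.3), it also maximises among unsorted probability sequences. Its support is infinite, since splitting a last positive entry into two would increase $P_1$.

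Put $u_k=x_k/r_{k-1}$ for $k\ge2$, and $R_k=\sum_{j>k}u_j$. The Lagrange conditions are

$$r_{k-1}+x_kR_k=\lambda\qquad(k\ge1,\ r_0=0).$$

Multiplying by $x_k$ and summing gives $\lambda=2P_1(x)$, while letting $k\to\infty$ gives $\lambda=r$. Hence $b_*=\sqrt2/r$.

Equate the conditions at $k$ and $k+1$, and divide by $r_k$. For $k\ge2$ this gives

$$\Gamma(u_k,u_{k+1},R_k)=0,\qquad \Gamma(v,u,R)=\frac{1+vR}{\sqrt{1+v^2}}-1-u(R-u).\tag{B.4}$$

The partial derivatives are

$$\partial_v\Gamma=\frac{R-v}{(1+v^2)^{3/2}},\qquad\partial_u\Gamma=2u-R,\qquad\partial_R\Gamma=\frac v{\sqrt{1+v^2}}-u .$$

Since $x$ is sorted, $u_{k+1}\le u_k/\sqrt{1+u_k^2}$.

We claim that $R_k<u_k$ for all $k\ge2$. Put $u=u_{k+1}\in(0,1)$ and $v_0=u/\sqrt{1-u^2}\le u_k$. Then

$$\Gamma(v_0,u,R_k)=\sqrt{1-u^2}-(1-u^2)>0.$$

If $R_k\ge u_k$, then $\Gamma$ is nondecreasing in $v$ on $[v_0,u_k]$, contradicting (B.4). This proves the claim.

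The conditions at $k=1,2$ give $(x_1-x_2)(1-R_2)=0$. Since $R_2<u_2\le1$, we obtain $x_1=x_2$, that is, $u_2=1$.

*Uniqueness.* Take a second sorted maximiser, marked by tildes, and assume without loss of generality that $\tilde R_2\le R_2$. Suppose that $\tilde u_k\ge u_k$ and $\tilde R_k\le R_k$, as holds for $k=2$. The signs of $\partial_R\Gamma$ and $\partial_v\Gamma$ give

$$0=\Gamma(u_k,u_{k+1},R_k)\ge\Gamma(u_k,u_{k+1},\tilde R_k)\ge\Gamma(\tilde u_k,u_{k+1},\tilde R_k).$$

The function $\Gamma(\tilde u_k,\cdot,\tilde R_k)$ vanishes at $\tilde u_{k+1}$. It strictly increases from there on, because $2\tilde u_{k+1}>\tilde u_{k+1}+\tilde R_{k+1}=\tilde R_k$. Hence $\tilde u_{k+1}\ge u_{k+1}$, and then $\tilde R_{k+1}\le R_{k+1}$.

By induction, $\tilde u_k\ge u_k$ for all $k$. Since $\sum_{k>2}\tilde u_k\le\sum_{k>2}u_k$, equality holds throughout. The $u_k$ and the normalisation determine $x$, so the maximiser $x^*$ is unique.

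*Decay.* Put $\omega_k=R_k/u_k\in(0,1)$, so that $u_{k+1}/u_k=\omega_k/(1+\omega_{k+1})$. Since $u_k\to0$, expanding (B.4) gives

$$\omega_k-\frac12=\frac{\omega_k^2\,\omega_{k+1}}{(1+\omega_{k+1})^2}+o(1).$$

In particular, $\liminf\omega_k\ge1/2$. Both $(\omega-\frac12)/\omega^2$ and $\omega/(1+\omega)^2$ increase on $(0,1]$. The upper and lower limits of $\omega_k$ therefore both solve $(\omega-\frac12)(1+\omega)^2=\omega^3$, which reduces to $3\omega^2=1$. Since $r_k/r_{k-1}\to1$, we conclude that $x_{k+1}/x_k\to\omega/(1+\omega)=(\sqrt3-1)/2$.

*Stability.* With uniform noise, normalised $1$-admissible clusters satisfy

$$q(x,g)\to E_{\rm u}(1)\quad\Longrightarrow\quad\|x^\downarrow-x^*\|_1\to0 .\tag{B.5}$$

Indeed, by (B.1) they give a maximising sequence for $\Phi$. Every limit point is a maximiser, and so has $x=x^*$. Pointwise convergence of probability sequences to a probability sequence implies convergence in $\ell^1$.

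### B.4. Proof of Proposition 1

A cluster of two sites gives $E(\alpha)\ge\sqrt{2(2-\alpha)}/4$. Thus $E>0$ and $E(0)\ge1/2$.

For the reverse bound at $\alpha=0$, take a sorted probability sequence. Put $m=x_1+x_2$, $d=x_1-x_2$, $M=1-m$ and $X_k=\sum_{3\le j<k}x_j$. For $k\ge3$ we have $r_{k-1}^2\le r_2^2+x_2X_k$, and $x_2\le r_2/\sqrt2$. Hence $r_{k-1}\le r_2+X_k/(2\sqrt2)$. Using $\sum_kx_kX_k\le M^2/2$ and $\sqrt{m^2+d^2}\le m+d/2$, we obtain

$$2\sqrt2\,P_0(x)\le m^2-d^2+2M\sqrt{m^2+d^2}+\tfrac12M^2\le1-\big(d^2-Md+\tfrac12M^2\big)\le1 .$$

So $E(0)\le E_{\rm u}(0)\le1/2$.

Let $\alpha<\alpha'$. Rescaling the bonds gives $E(\alpha)\ge E(\alpha')\ge\sqrt{(2-\alpha')/(2-\alpha)}\,E(\alpha)$, which proves continuity.

For strict monotonicity, take a maximising sequence for $E(\alpha')$. We first arrange that some pair has $\sigma_{s(i)s(j)}x_ix_j\ge c$. By the bound after (B.2), the pairs inside a set $T$ contribute at most $(2\max_Tx_j)^{1/2}$. At least half of $q$ therefore comes from pairs involving a site whose weight exceeds a small constant. There are boundedly many such sites, and $g_{ij}\le2$. So there are a site $i$ and a family $t$ such that the set $T$ of sites of family $t$ other than $i$ satisfies

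$$\sigma_{s(i)t}\,x_i\sum_{j\in T}x_j\ge c .$$

Along a subsequence, either $\max_Tx_j$ is bounded below, which gives the pair, or it tends to zero. In the second case the pairs inside $T$ contribute $o(1)$, and the rest of $q$ is affine in the weights on $T$. As in the Motzkin–Straus argument [16], move all these weights to the best site of $T$. This loses $o(1)$ and produces the pair.

Now increase $g_{ij}^2$ on this pair by $2(\alpha'-\alpha)$. The new cluster is $\alpha$-admissible, and $q$ grows by at least $c(\alpha'-\alpha)/2$. Hence $E(\alpha)>E(\alpha')$. ∎

## Appendix C. Equilibrium states

Define the *gain* of a state by $\mathcal G=\sum_a\phi_a[bQ(\rho^a)-I(\rho^a)]$. The parent has $I(\bar\rho)=0$ and $|Q(\bar\rho)|\le3N^{-1/2}$. By (A.1) and (2),

$$f(\bar\rho)-\sum_a\phi_af(\rho^a)=L\,[\,\mathcal G+o(1+b)\,].\tag{C.1}$$

A supporting plane of $f_{\rm eq}$ at $\bar\rho$ provides activities $z_0,\dots,z_N>0$ with

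$$f(\rho)\ge\sum_{i=0}^N\rho_i\log z_i\qquad(\rho\in\Delta),\tag{C.2}$$

and equality holds at every equilibrium phase. Taking $\rho=0$ shows that $z_0\le1$. The entropy has infinite slope at the boundary, so the equilibrium phases are interior points. Stationarity and equality in (C.2) give

$$\rho_i=z_i\exp\big[-(\mathbf B\rho)_i+\tfrac12\rho\cdot\mathbf B\rho\big],\qquad0\le i\le N,\quad(\mathbf B\rho)_0=0 .\tag{C.3}$$

### C.1. Proof of Theorem 1(1)–(3)

Let $b<b_*$, and fix $\alpha\in[0,1]$ with $bE(\alpha)<1$. Any $\alpha>\alpha(b)$ is allowed, and so is $\alpha=0$ when $b<2$. By (A.2) and (C.3), every equilibrium phase satisfies

$$|\log(\rho_i/z_i)|\le CL\sqrt{I(\rho)+1/L}.\tag{C.4}$$

*Activities.* An equilibrium has $\mathcal G\ge-o(1)$. Averaging (A.4), and using $\bar\rho(\mathcal R)\le1/L$, gives $\sum_a\phi_aI(\rho^a)=o(1)$. Phases filling at least half the volume therefore have $I=o(1)$, and so $\rho_i=z_iN^{o(1)}$. By (2), $z_i\le N^{-1+o(1)}$ for all $i\ge1$. Equality in (C.2), together with (A.1), now shows that *every* equilibrium phase obeys

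$$I(\rho)\le bQ(\rho)+o(1).\tag{C.5}$$

*The two kinds of phase.* A mixed phase has $Q=o(1)$ by (A.2). Hence

$$I(\rho)=o(1),\qquad\rho_i=z_iN^{o(1)}\le N^{-1+o(1)}\quad(i\ge1).\tag{C.6}$$

By (C.4), there is $c_0>0$ such that $I\le c_0$ forces a phase to be mixed. A droplet thus has $I>c_0$, and (C.5) and (A.2) give $\|\rho\|_\infty\ge c$. This proves part 1. By (2), each droplet has volume at most $C/N$.

*Upper bound on $V$.* For a droplet, (A.4) and (C.5) give

$$3b\,\rho(\mathcal R)\ge(1-bE(\alpha))\,c_0-o(1).$$

Therefore $V\le C\bar\rho(\mathcal R)\le CN^{\alpha-1}$. Letting $\alpha\downarrow\alpha(b)$, we obtain for every $b<b_*$

$$V\le N^{\alpha(b)-1+o(1)}.\tag{C.7}$$

If $b<2$, take $\alpha=0$. Then $\mathcal R$ is empty and there are no droplets. Suppose also that $\mu$ is positive semidefinite. On the convex set of interior mixed phases, the Hessian of $f$ is at least $N^{3/4}-\|\mathbf W\|>0$. Equality in (C.2) holds at no more than one point of this set, so $K=1$. This proves part 2.

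*Lower bound on $V$.* Let $2<b<b_*$ and $0<\alpha<\alpha(b)$. Choose a normalised $\alpha$-admissible cluster and $\delta>0$ with $b(1-\delta)q>1+2\delta$. Let $U=\{i\ge1:z_i\ge N^{-1-\delta}\}$.

If $U$ omitted at most $N^\alpha$ species, Lemma A3 would give a copy in $U$ with $f\le-(1+2\delta)L+O(1)$. This contradicts (C.2). So more than $N^\alpha$ species have $z_i<N^{-1-\delta}$.

By (C.6), mixed phases hold only $o(1/N)$ of each of these species. The rest is in droplets, so $V\ge cN^{\alpha-1}$ and there are at least $cN^\alpha$ droplets. Letting $\alpha\uparrow\alpha(b)$ proves part 3. ∎

### C.2. Proof of Theorem 2

We have the identity

$$f(\rho)=f_{\rm det}(n(\rho))+\mathcal D(\rho)+\sum_{i=1}^N\rho_i\log\frac{\bar\rho_i}{\bar n_{s(i)}}-bLQ(\rho).$$

The third term is linear, so it has the same average in all states. In an equilibrium, the last term averages to $O(LN^{-3/8}+LV)=o(1)$, by (A.2) and (C.7).

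An optimal state of the family fluid lifts to a state of the mixture through $\rho_i=\bar\rho_i\,n_{s(i)}/\bar n_{s(i)}$. Its phases have $\mathcal D=0$ and $LQ=o(1)$. Comparing the equilibrium with this state gives

$$\sum_a\phi_a\big[f_{\rm det}(n(\rho^a))+\mathcal D(\rho^a)\big]\le(\operatorname{conv}f_{\rm det})(\bar n)+o(1).$$

The average of $f_{\rm det}$ is at least its convex envelope, and $\mathcal D\ge0$. Both claims follow. ∎

### C.3. Proof of Theorem 4 and Theorem 1(4)

*Upper bound on the gain.* The function $\Psi_b$ is finite, concave, nondecreasing and homogeneous of degree one. A supergradient $u$ at $\bar n$ therefore satisfies $u\ge0$, $u\cdot\bar n=\Psi_b(\bar n)$ and $\Psi_b(n)\le u\cdot n$. In particular, $bq\le1+u\cdot n(x)$ for all normalised $1$-admissible clusters.

Apply Lemma A2 with $\alpha=1$. Since $x\le\rho$ and $|x|^2\le I(\rho)$, homogeneity gives

$$b\,q(x,g)\le|x|^2+|x|\;u\cdot n(x)\le I(\rho)+u\cdot n(\rho).$$

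Averaging yields $\mathcal G\le\Psi_b(\bar n)+o(1)$ for every state.

*Lower bound on the gain.* Fix $\delta>0$ and a finite list in (9) that is feasible for $(1-\delta)\bar n$ and optimal to within $\delta$. We withdraw material from the parent to form copies of each listed cluster, until its prescribed volume is reached.

At every stage, family $s$ retains mass at least $\delta\bar n_s$. Thus at least $\epsilon N$ of its species are not exhausted, for a fixed $\epsilon>0$. Lemma A3 with $\alpha=1$ provides a copy on the unexhausted species with $Q\ge(1-\delta)q$. Withdraw this copy until a species is exhausted or the prescribed volume is reached, and repeat. The process ends after finitely many steps.

Each copy has $I\le1$. The remaining material, including all the solvent, forms one phase of volume at least $1-y_+$. Its densities are $O(1/N)$, so its $I$ and $Q$ are $o(1)$. The gain is therefore at least $\Psi_b(\bar n)-C\delta-o(1)$.

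The vectors $\bar n$ stay in a compact subset of the open orthant, where $\Psi_b$ is continuous, so finitely many lists serve for all parents. Letting $\delta\to0$ and using (C.1) proves the formula in Theorem 4. Positivity of $\Psi_b(\bar n)$ is equivalent to $bE(1)>1$, by (9).

*Number of phases.* If $b>b_*$, an equilibrium has $\mathcal G\ge c$. Conservation gives $\phi_a\|\rho^a\|_\infty\le1/N$. By (A.2) and Cauchy–Schwarz,

$$c\le3b\sum_a\phi_a\|\rho^a\|_\infty^{1/2}\le3b\sqrt{K/N}.$$

This proves Theorem 1(4). ∎

### C.4. Proof of Theorem 3(2)

Write $E=E(1)=1/b_*$. Run the preceding construction with one nearly optimal cluster inside each family. This construction does not depend on $b$, so every equilibrium has

$$\mathcal G\ge(b-b_*)\,E\,|\bar\rho|-o(b).$$

Let $(x^a,g^a)$ be the cluster that Lemma A2, with $\alpha=1$, assigns to $\rho^a$, and let $q_a$ be its energy. Then $q_a\le E|x^a|^2\le E\,I(\rho^a)$, so

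$$\mathcal G\le(b-b_*)\sum_a\phi_aq_a+o(b).$$

Since $(b-b_*)/b$ is bounded below, the two inequalities give

$$\sum_a\phi_a\big(E|\rho^a|-q_a\big)\le o(1).$$

Each bracket is at least $E|\rho^a|(1-|\rho^a|)\ge0$. Outside a volume $o(1)$, each phase therefore has either $|\rho^a|=o(1)$ or $q_a=E-o(1)$.

In the second case $|x^a|=1-o(1)$. Since $x^a\le\rho^a$, it follows that $\|\rho^a-x^a\|_1=o(1)$. Applying (B.5) to $x^a/|x^a|$ completes the proof. ∎

## Appendix D. Counting the phases for a generic parent

It remains to prove the upper bound in (7) for $b<b_*$. Coexisting phases give flat directions of $f_{\rm eq}$. We bound their number by a divergence and integrate by parts over the parent. The idea resembles the use of Stein's identity to count degrees of freedom in statistics [17].

Fix $\mathbf Z$ in the event of Lemma A1 and section C.1, whose conclusions hold for all parents at once. Expectations below are over the parent only. Write $X\lesssim Y$ for $X\le N^{o(1)}Y$, and put $\mathcal N=N^{\alpha(b)}\ge1$. By (C.7), $V\lesssim\mathcal N/N$.

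### D.1. Flat directions

For fixed $N$ and $\mathbf Z$, (C.3) and (2) give $\rho_i^a\ge c_N\bar\rho_i$ for $0\le i\le N$. Translating all phases by a common small vector then bounds the second differences of $f_{\rm eq}$ from above. Being convex, $f_{\rm eq}$ has a Lipschitz gradient on the set of parents, with $\partial_if_{\rm eq}=\log(z_i/z_0)$. Its Hessian $\mathbf H\succeq0$ exists almost everywhere.

The function $f_{\rm eq}$ is affine on the simplex spanned by the phases, and $\bar\rho$ lies in the relative interior of that simplex. Hence every equilibrium has

$$K\le1+k,\qquad k=\dim\ker\mathbf H .$$

By Markov's inequality, it suffices to prove $\mathbb Ek\lesssim\mathcal N$.

### D.2. Response of the mixed phases

In the rest of this appendix, $a$ ranges over mixed phases only. Put

$$m_i=\sum_a\phi_a\rho_i^a,\qquad d_i=\bar\rho_i-m_i,\qquad h^a=\mathbf W\rho^a .$$

Then $0\le d_i\le1/N$ and $|d|\le V$. By Lemma A1 and (C.6),

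$$\|h^a\|_\infty=o(L),\qquad\|h^a\|_2\lesssim1,\qquad\rho^a\cdot\mathbf B\rho^a=O(1).$$

Equation (C.3) therefore reads $\rho_i^a=z_iA_{s(i)}^ae^{-h_i^a}$, with $c\le A_s^a\le C$. It also shows that the solvent densities $\rho_0^a$ agree up to constant factors. The mixed phases hold solvent at least $1-y_+-V$, so $\rho_0^a\ge c$.

Define $\kappa_s^a=A_s^a/\sum_{a'}\phi_{a'}A_s^{a'}=O(1)$ and the probability averages $\langle X\rangle_s=\sum_a\phi_a\kappa_s^aX^a$. For $s=s(i)$,

$$\Lambda_i^a:=\frac{\rho_i^a}{m_i}=\kappa_s^a\,\frac{e^{-h_i^a}}{\langle e^{-h_i}\rangle_s}\lesssim1 .\tag{D.1}$$

A small change $\delta\bar\rho$ of the parent can be absorbed by adding $\Lambda_i^a\,\delta\bar\rho_i$ to each $\rho_i^a$. This gives an upper bound for $f_{\rm eq}$ that is exact at $\bar\rho$. We have $\partial_i\partial_jf=\delta_{ij}/\rho_i+B_{ij}+1/\rho_0$. Comparing second derivatives shows that the matrix

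$$M_{ij}=\delta_{ij}+J_{ij}-\sqrt{m_im_j}\,H_{ij},\qquad J_{ij}=\sqrt{m_im_j}\sum_a\phi_a\Lambda_i^a\Lambda_j^a\Big(B_{ij}+\frac1{\rho_0^a}\Big),$$

is positive semidefinite. Here $|J_{ij}|\lesssim1/N$, so the Frobenius norm satisfies $\|\mathbf J\|_{\rm F}\lesssim1$.

Take the trace of $\mathbf M$ over the $k$-dimensional kernel of $(\sqrt{m_im_j}H_{ij})$. This gives $\operatorname{tr}\mathbf M\ge k-\sqrt k\,\|\mathbf J\|_{\rm F}$, and hence

$$k\lesssim1+\operatorname{tr}\mathbf M .\tag{D.2}$$

### D.3. A divergence identity

Define the following Lipschitz function of the parent, and its ratio to $m_i$:

$$\hat m_i=\bar n_s\frac{z_i}{\sum_{s(j)=s}z_j},\qquad w_i=\frac{\hat m_i}{m_i}=\frac{\beta_s}{\langle e^{-h_i}\rangle_s}\qquad(s=s(i)).$$

The factor $\beta_s$ is the same for all species of the family. Since $\|h^a\|_\infty=o(L)$, Taylor expansion gives

$$w_i=\beta_s\big(1+\langle h_i\rangle_s+e_i\big),\qquad|e_i|\lesssim\langle h_i^2\rangle_s,\qquad\|e\|_1\lesssim1 .\tag{D.3}$$

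Insert this into $\sum_{s(i)=s}m_iw_i=\bar n_s$, and use $\|m\|_2\le N^{-1/2}$. We obtain

$$|\beta_s-1|\lesssim V+N^{-1/2}.\tag{D.4}$$

In particular, $w_i\lesssim1$ and $1/w_i\lesssim1$.

Let a superscript $(s)$ denote restriction of a vector to family $s$. Differentiating with respect to $\bar\rho$ gives

$$\operatorname{div}\hat m=F+\sum_i\hat m_iH_{ii}-\sum_s\frac{\hat m^{(s)}\cdot\mathbf H\hat m^{(s)}}{\bar n_s}\le F+\sum_iw_i(1+J_{ii}-M_{ii}).$$

Put $\xi_i=p'(y_i)/p(y_i)$ and $v_i=1+y_i\xi_i$. Since $w_iy_i=N\hat m_i+Nw_id_i$, the last inequality becomes

$$\sum_iw_iM_{ii}\le N^{o(1)}+Y-N\sum_iw_i\xi_id_i+\sum_i(w_i-1)v_i,\tag{D.5}$$

where $Y=\sum_i(v_i-N\xi_i\hat m_i)-\operatorname{div}\hat m$. Integration by parts gives $\mathbb Ev_i=0$ and $\mathbb EY=0$.

### D.4. The remaining terms

We bound the last two sums in (D.5) by measurable functions of the parent whose means are $\lesssim\mathcal N$. No measurable choice of equilibrium is then needed. The moment assumption gives $\mathbb E\|\xi\|_\infty+\mathbb E\|v\|_\infty\lesssim1$.

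The first sum has modulus $\lesssim NV\|\xi\|_\infty\lesssim\mathcal N\|\xi\|_\infty$, as required.

By (D.3), the contribution of family $s$ to the second sum is

$$(\beta_s-1)\sum_{s(i)=s}v_i+\beta_s\,e\cdot v^{(s)}+\beta_s\big\langle v^{(s)}\cdot\mathbf W\rho\big\rangle_s .$$

The first term is controlled by (D.4) and $\mathbb E|\sum_{s(i)=s}v_i|\le C\sqrt N$. The second has modulus $\lesssim\|v\|_\infty$. For the third, (D.1) and $\|d\|_2^2\le V/N$ give

$$\Big\|\rho^a-\sum_t\kappa_t^a\,\bar\rho^{(t)}\Big\|_2\lesssim\frac1N+\|d\|_2\lesssim\frac{\sqrt{\mathcal N}}N .$$

Using $\|\mathbf W\|\lesssim\sqrt N$, we get

$$|v^{(s)}\cdot\mathbf W\rho^a|\lesssim\frac1N\sum_t|v^{(s)}\cdot\mathbf Wy^{(t)}|+\|v\|_2\sqrt{\mathcal N/N}.$$

The last term has mean $O(\sqrt{\mathcal N})$.

Finally, split $y$ into its mean and its centred part. The pairs $(v_i,y_i)$ are independent, the $v_i$ are centred, and $W_{ii}=0$. Expanding the square therefore gives

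$$\mathbb E\big(v^{(s)}\cdot\mathbf Wy^{(t)}\big)^2\le C\big(\|\mathbf W\mathbf 1^{(t)}\|_2^2+\|\mathbf W\|_{\rm F}^2\big)\le CN\|\mathbf W\|^2\lesssim N^2 .$$

Combining these bounds with (D.2) and (D.5), and using $M_{ii}\ge0$ and $1/w_i\lesssim1$, we obtain $\mathbb Ek\lesssim\mathcal N$. This proves (7) and completes the proof of Theorem 1. ∎

## References

[1] C. P. Brangwynne et al., *Science* **324**, 1729 (2009).

[2] R. P. Sear and J. A. Cuesta, "Instabilities in complex mixtures with a large number of components," *Phys. Rev. Lett.* **91**, 245701 (2003).

[3] G. Carugno, I. Neri and P. Vivo, "Instabilities of complex fluids with partially structured and partially random interactions," *Phys. Biol.* **19**, 056001 (2022), arXiv:2109.03164.

[4] F. C. Thewes, M. Krüger and P. Sollich, "Composition dependent instabilities in mixtures with many components," *Phys. Rev. Lett.* **131**, 058401 (2023).

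[5] G. Bartolucci and F. Olmeda, "Metastability and ripening of multi-component liquid mixtures," arXiv:2602.04999 (2026).

[6] W. M. Jacobs and D. Frenkel, "Phase transitions in biological systems with many components," *Biophys. J.* **112**, 683 (2017).

[7] K. Shrinivas and M. P. Brenner, "Phase separation in fluids with many interacting components," *Proc. Natl. Acad. Sci. USA* **118**, e2108551118 (2021).

[8] D. Zwicker and L. Laan, "Evolved interactions stabilize many coexisting phases in multicomponent liquids," *Proc. Natl. Acad. Sci. USA* **119**, e2201250119 (2022).

[9] Y. Qiang, C. Luo and D. Zwicker, "Multicomponent mixtures exhibit a vast nucleation-and-growth regime," arXiv:2405.01138.

[10] X. Chen, J. Peng and S. Zhang, "Sparse solutions to random standard quadratic optimization problems," *Math. Program.* **141**, 273 (2013); X. Chen and B. Pittel, "On sparsity of the solution to a random quadratic optimization problem," arXiv:1802.09446.

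[11] X. Chen, "Singleton optimality in standard quadratic programs with the GOE," arXiv:2605.18620 (2026).

[12] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs* (Wiley, 2000).

[13] B. Derrida and E. Gardner, "Solution of the generalised random energy model," *J. Phys. C* **19**, 2253 (1986).

[14] E. Bolthausen and N. Kistler, "On a nonhierarchical version of the generalized random energy model," *Ann. Appl. Probab.* **16**, 1 (2006).

[15] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[16] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.* **17**, 533 (1965).

[17] H. Zou, T. Hastie and R. Tibshirani, "On the 'degrees of freedom' of the lasso," *Ann. Statist.* **35**, 2173 (2007).
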